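# Nonadaptive group testing with lies: A short proof of the asymptotic bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probabilistic method bounds the number of tests needed in nonadaptive group testing with at most $L$ lies. For fixed $L$, Zhigljavsky (2010) derived the asymptotics of this bound from those of the zero-lie bound. We give a shorter proof. The sum defining the $L$-lie bound is an exact combination of finite differences of the zero-lie sum, so the result follows by substitution, without Rényi coefficients or the Lambert function. As in the original argument, each test contains an asymptotically fixed fraction of the elements, and the zero-lie asymptotics are assumed to be written with the parameters of the dominating term. The published formula needs rounding and a correction to its constant term; we prove the corrected statement.

*Key words:* Group testing, Searching with lies, Probabilistic method, Finite differences.

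*AMS classification:* 05D40, 62C10.

## 1 Introduction

Among $n$ elements there is an unknown target set $T$, of size either exactly $t$ or at most $t$. A test at a set $X$ of $s$ elements returns

$$f(X,T)=\min\{K,|X\cap T|\}. \tag{1}$$

The values $K=1,2,\infty$ give the binary, multiaccess channel and additive models. All tests are chosen in advance, and up to $L$ answers may be false. A union bound for random tests gives a number $N_L(n)$ of tests that suffices to identify $T$. Our subject is the asymptotic behaviour of this upper bound.

Throughout, $K$ and $L$ are fixed and $W=2L$. For constants $c_*>0$, $\alpha>0$ and $0<r<1$, put $\rho=-\ln r$ and

$$y_L=\frac1\rho\left(\alpha\ln n+W\ln\ln n+\ln\frac{c_*}{W!}+W\ln\frac{\alpha(1-r)}{\rho r}\right). \tag{2}$$

In particular, $y_0=(\alpha\ln n+\ln c_*)/\rho$.

We prove the main theorem of Zhigljavsky (2010), Theorem 3 there, in the following form. Let $t/n\to0$ and $s/n\to\lambda\in(0,1)$. If the real root of the zero-lie equation is $y_0+o(1)$, and $\alpha,r$ are the parameters of its dominating terms, then

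$$N_L(n)=\lceil y_L+o(1)\rceil. \tag{3}$$

This means that $\lceil y_L-\varepsilon\rceil\le N_L(n)\le\lceil y_L+\varepsilon\rceil$ for every $\varepsilon>0$ and all large $n$.

This differs from the printed statement in three ways. Real roots are distinguished from their integer roundings. The meaning of $\alpha$ and $r$, which the original proof uses, is made a hypothesis. A factor $W$, lost in a change of variable, is restored. Section 4.3 shows that all three changes are necessary.

The original proof uses formulae and estimates for the Rényi coefficients from Zhigljavsky (2003). It compares the dominating terms with and without lies, and then inverts the resulting equation using bounds for the Lambert function. Here the passage from zero lies to $L$ lies is one identity and one substitution, valid for any search problem. The structure of group testing enters only in a short argument about the zero-lie sum. No result from the literature is needed.

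The use of random tests goes back to Rényi (1965). The classification of pairs of targets and the identification of dominating terms come from Zhigljavsky and Zabalkanskaya (1996) and Zhigljavsky (2003). Noonan and Zhigljavsky (2021, Section 5.5) also pass from zero-lie bounds to bounds with lies; I know that section only from the summary in their introduction.

Our identity is the classical expression of a binomial mixture through differences of its moments, familiar from the Hausdorff moment problem; see Diaconis and Freedman (2004). Terms of order $\ln\ln n$ are well known in multiple covering, starting with Newman and Shepp (1960). Substituting a candidate threshold into a first moment is also standard; see Godbole et al. (2018). Calbert and Dougherty (2022) treat a similar inequality for covering arrays with the Lambert function. The contribution here is to use the moment identity to reduce the problem with lies to the problem without them.

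Section 2 defines the bound, Section 3 gives the identity, and Section 4 contains the asymptotic results.

## 2 General existence theorem

Consider any finite collection of targets, any test function $f$ and a random test $X$. For an unordered pair $e=\{T,T'\}$ of distinct targets, let

$$p_e=\Pr\{f(X,T)=f(X,T')\},$$

and assume $p_e<1$. For real $x>W$ define

$$S_L(x)=\sum_e\sum_{w=0}^{W}\binom xw p_e^{\,x-w}(1-p_e)^w,\qquad\text{so that}\qquad S_0(x)=\sum_e p_e^{\,x}. \tag{4}$$

Here $\binom xw=x(x-1)\cdots(x-w+1)/w!$. Let $N_L(n)$ be the least integer $k>W$ with $S_L(k)<1$. This is the bound (4) of Zhigljavsky (2010); formulae (14) and (15) there collect its equal terms. The following statement is essentially Theorem 1 of that paper.

**Theorem 1.** *On the integers $k>W$, the function $S_L(k)$ is nonincreasing. There are $N_L(n)$ tests that identify the target in the presence of at most $L$ lies.*

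**Proof.** $S_L(k)$ is the expected number of pairs separated by at most $W$ of $k$ independent tests. Adding a test cannot increase this number. If its expectation is below 1, some choice of tests separates every pair at least $2L+1$ times. No list of answers is then within $L$ lies of two different targets. $\square$

## 3 The non-asymptotic case

**Lemma 1.** *For all $x>W$,*

$$S_L(x)=\sum_{w=0}^{W}\binom xw\sum_{j=0}^{w}(-1)^j\binom wj S_0(x-w+j). \tag{5}$$

**Proof.** Expand $(1-p_e)^w$ in (4) and sum over $e$. $\square$

## 4 Asymptotic bounds

### 4.1 From zero lies to $L$ lies

In this subsection the search problem is arbitrary. It depends on $n$, which tends to infinity through any infinite set of integers.

**Theorem 2.** *Suppose that*

$$S_0(x)\sim c_*n^\alpha r^x \tag{6}$$

*for every sequence $x=y_L+O(1)$. Then the equation $S_L(x)=1$ has a root $y_L+o(1)$, and (3) holds.*

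**Proof.** Let $x=y_L+O(1)$. Applying (6) to the finitely many shifts $x-w+j$, we see that the inner sum in (5) equals

$$c_*n^\alpha r^{x-w}\left(\sum_{j=0}^w\binom wj(-r)^j+o(1)\right)=c_*n^\alpha r^{x}\left(\Big(\frac{1-r}{r}\Big)^w+o(1)\right).$$

Since $\binom xw\sim x^w/w!$ and $x\sim(\alpha/\rho)\ln n\to\infty$, it follows that

$$S_L(x)\sim\frac{c_*}{W!}\Big(\frac{1-r}{r}\Big)^W x^W n^\alpha r^x\sim r^{\,x-y_L}. \tag{7}$$

The last step replaces $x^W$ by $((\alpha/\rho)\ln n)^W$ and uses the definition (2).

Fix $\varepsilon>0$. By (7), for large $n$ we have $S_L<1$ at $y_L+\varepsilon$ and at $\lceil y_L+\varepsilon\rceil$. Likewise $S_L>1$ at $y_L-\varepsilon$ and at $\lceil y_L-\varepsilon\rceil-1$. Continuity gives the root, and monotonicity on the integers gives (3). $\square$

Setting the middle expression in (7) equal to 1 gives the equation in Theorem 2 of Zhigljavsky (2010).

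### 4.2 Asymptotics in group testing

Now let the targets be all sets of size $t$, or all sets of size at most $t$, where $t\ge1$ and $t/n\to0$. Let $f$ be given by (1), and let $X$ be a uniformly random $s$-set, with $s/n\to\lambda\in(0,1)$.

A test missing $T\cup T'$ does not separate $T$ from $T'$. A test meeting $T\cup T'$ in just one element, which lies outside $T\cap T'$, does separate them. Hence $0<p_e<1$ for large $n$, and the *zero-lie equation* $S_0(x)=1$ has a unique root $M=M(n)$. We have $N_0(n)=\lfloor M\rfloor+1$.

Two pairs have the same *type* if a permutation of the elements takes one to the other. For fixed $t$ there are finitely many types $i$, and

$$S_0(x)=\sum_i Q_i\,p_i^{\,x},\qquad Q_i\sim c_in^{\alpha_i},\qquad p_i\to r_i\in(0,1). \tag{8}$$

Indeed, with $\alpha_i=|T\cup T'|$, the number $Q_i$ of pairs of type $i$ is a positive constant times $\binom n{\alpha_i}$. Also, $X\cap(T\cup T')$ equals any given $v$-subset of $T\cup T'$ with probability

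$$(s/n)^v(1-s/n)^{\alpha_i-v}+O(1/n). \tag{9}$$

Thus $p_i$ converges, and the two kinds of test just described keep its limit away from 0 and 1.

Put $\rho_i=-\ln r_i$. The *dominating* types are those that maximize $\alpha_i/\rho_i$. Let $J$ be the set of these types.

**Theorem 3.** *In this setting, assume that*

*(A) $M(n)=y_0+o(1)$;*

*(B) $(\alpha_i,r_i)=(\alpha,r)$ for all $i\in J$.*

*If $t$ varies with $n$, (B) refers to each value that $t$ takes infinitely often. Then $S_L(x)=1$ has a root $y_L+o(1)$, and $N_L(n)=\lceil y_L+o(1)\rceil$.*

**Proof.** First, (A) forces $t$ to be bounded. There are at least $\frac12\binom nt$ pairs that differ by exchanging one element for another. A test missing those two elements does not separate the pair, so $p_e\ge\kappa=(1-\lambda)^2/2$ for large $n$. Hence $1=S_0(M)\ge\frac12\binom nt\kappa^M$, which gives $\binom nt=n^{O(1)}$. Since $t/n\to0$, this bounds $t$. By splitting into finitely many subsequences, we may take $t$ fixed.

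By Theorem 2, it suffices to prove (6) for every sequence $x\sim(\alpha/\rho)\ln n$. For such $x$,

$$n^\alpha r^x=n^{o(1)},\qquad Q_ip_i^{\,x}=n^{\alpha_i-\alpha\rho_i/\rho+o(1)}.$$

By (B), $\alpha_i-\alpha\rho_i/\rho<0$ for $i\notin J$. Therefore

$$\frac{S_0(x)}{n^\alpha r^x}=\sum_{i\in J}(c_i+o(1))\,(p_i/r)^x+o(1). \tag{10}$$

At $x=M$, the left side tends to $c_*$ by (A). So the positive numbers $u_i=(p_i/r)^M$, $i\in J$, are bounded, and $\sum_{i\in J}c_iu_i\to c_*$.

For general $x$ we have $x/M\to1$. The function $(u,\theta)\mapsto u^\theta$ is uniformly continuous on $[0,C]\times[\frac12,2]$ for every $C$, so

$$(p_i/r)^x=u_i^{\,x/M}=u_i+o(1).$$

Thus (10) tends to $c_*$, which is (6). $\square$

This completes the proof of the main theorem. If $s/n$ converges fast enough, Theorem 2 also gives a result that needs neither (A) nor (B).

**Corollary 1.** *Let $t$ be fixed, $L\ge1$ and $s/n=\lambda+o(1/\ln n)$. Among the dominating types, take those with the largest $r_i$. Let $\alpha,r$ be their common parameters and $c_*$ the sum of their $c_i$. Then (3) holds.*

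**Proof.** Let $x=y_L+O(1)$ and $h=x-(\alpha/\rho)\ln n$. Then $h\to+\infty$ and $n^\alpha r^x=r^h=n^{o(1)}$. By (9), $p_i=r_i+o(1/\ln n)$. Hence each dominating type contributes $(c_i+o(1))r_i^h$ to (8), and this is $o(r^h)$ if $r_i<r$. Each remaining type contributes $O(n^{-\delta})$ for some $\delta>0$. So (6) holds, and Theorem 2 applies. $\square$

### 4.3 The printed statement and particular cases

Nothing in this subsection is used in the proofs above. We assume $L\ge1$.

#### 4.3.1 Rounding

The sequences $y_0$ and $y_L$ are unbounded and their increments tend to zero, so their fractional parts are dense in $[0,1]$. No integer sequence can therefore equal $y_0+o(1)$ or $y_L+o(1)$ as $n$ runs through all integers. The printed hypothesis and conclusion must be read as statements about real roots, as in Theorem 3.

#### 4.3.2 The constant term

Formula (25) of Zhigljavsky (2010) reads

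$$N_{as}(L)=\frac\alpha\rho\ln n+\frac W\rho\Big(\ln\ln(c_2n^{\alpha/W})+\ln c_2+c_0(n)\Big),\qquad c_2=\frac{1-r}{\rho r}\Big(\frac{c_*}{W!}\Big)^{1/W},$$

with $0<c_0(n)<0.4587$. Comparison with (2) gives

$$N_{as}(L)=y_L-\frac W\rho\big(\ln W-c_0(n)\big)+o(1).$$

Since $\ln W\ge\ln2>0.4587$, the printed value is too small. The cause is the substitution $N_1=N/W$ after formula (23) there, where $N$ is replaced by $N_1$ instead of $WN_1$ in the linear factor. Restoring this factor replaces $c_2$ by $Wc_2$, and the expression becomes $y_L+(W/\rho)c_0(n)+o(1)$. Theorem 3 gives this corrected formula with $c_0(n)=o(1)$. The terms in $\ln n$ and $\ln\ln n$ are unaffected.

As a check, take exactly one target element, $s=\lfloor n/2\rfloor$ and $L=1$. Directly from (4), $S_1(k)\sim n^2k^22^{-k}/4$ for $k\asymp\ln n$. The root is $2\log_2n+2\log_2\log_2n+o(1)$. This agrees with (2) for $(\alpha,r,c_*)=(2,\frac12,\frac12)$, while the printed value is smaller by more than $0.67$ for large $n$.

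#### 4.3.3 The role of assumption (B)

For any $\theta>0$, replacing $(\alpha,r,c_*)$ by $(\theta\alpha,r^\theta,c_*^\theta)$ leaves $y_0$ unchanged but divides the coefficient of $\ln\ln n$ in $y_L$ by $\theta$. So (A) alone cannot imply (3).

When dominating types have different parameters, it can happen that no triple satisfying (A) works. Take the binary model with exactly two target elements and $s=\lfloor\lambda n\rfloor$, and put $\mu=1-\lambda$. Overlapping and disjoint pairs have, respectively,

$$Q_1\sim n^3/2,\quad r_1=1-2\mu^2(1-\mu);\qquad Q_2\sim n^4/8,\quad r_2=1-2\mu^2(1-\mu^2)<r_1.$$

The ratio $\rho_2/\rho_1$ tends to 1 as $\mu\to0$ and to 2 as $\mu\to1$. Choose $\lambda$ so that it equals $4/3$. Then both types dominate, and

$$M=\frac3{\rho_1}\ln n+b+o(1),\qquad\text{where}\quad \frac{r_1^b}2+\frac{r_2^b}8=1.$$

Thus (A) holds precisely for the triple $(3,r_1,r_1^{-b})$ and its rescalings, and $r_1^{-b}>\frac12$. By Corollary 1, however, (3) holds with the triple $(3,r_1,\frac12)$. The rescalings with $\theta\ne1$ give the wrong coefficient of $\ln\ln n$. The unscaled triple makes $y_L$ too large by a positive constant, which violates (3) infinitely often by Section 4.3.1.
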